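# Computing the optimum of source location in directed graphs in almost-linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

A $(k,l)$-source of an edge-capacitated digraph is a nonempty set of nodes that can send $k$ units of flow to any other node and receive $l$ units from any other node. Ito et al. showed that the least size of a $(k,l)$-source equals the largest number of disjoint deficient sets. Bárász, Becker and Frank computed both optima in $O(n^3m\log(n^2/m))$ time.

We give a randomized algorithm that, for polynomially bounded integer capacities and demands, finds this number exactly, together with a largest family of disjoint deficient sets, in $m^{1+o(1)}$ time with high probability. The special case of deciding whether the optimum is one for $k=l$ is the directed minimum cut problem. A smallest source itself is found by repeating the algorithm, in $nm^{1+o(1)}$ time.

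## 1 Introduction

Let $D=(V,A)$ be a digraph with $n$ nodes, $m\ge n$ edges, no loops, and nonnegative integer capacities $g$. Let $k,l$ be nonnegative integers, not both zero, and let $U\ge2$ bound $g$, $k$ and $l$. We write $\varrho(X)$ and $\delta(X)$ for the total capacity of the edges entering and leaving $X$.

A nonempty set $X\subseteq V$ is **in-deficient** if $\varrho(X)<k$, **out-deficient** if $\delta(X)<l$, and **deficient** if it is either. A **$(k,l)$-source** is a set of nodes meeting every deficient set. By the max-flow min-cut theorem this agrees with the description in the abstract. We count $V$ itself as deficient, which only has the effect of excluding the empty source. A **packing** is a family of pairwise disjoint deficient sets.

**Theorem 1.1** (Ito et al. [12]). *The least size $\tau_{kl}$ of a $(k,l)$-source equals the largest size of a packing.*

The algorithm of [12] is polynomial for fixed $k$ and $l$. Van den Heuvel and Johnson [11] solved the general problem with $O(n^3)$ feasibility tests. Bárász, Becker and Frank [1] solved it by constructing a tree in which every minimal deficient set is connected, using $O(n^2)$ rooted minimum cut computations.

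Fleischmann, Li, Saranurak and Wang [6] recently showed that one such computation takes $m^{1+o(1)}$ time. Substituting this into [1] gives $n^2m^{1+o(1)}$, the best bound we know of from published results, even for the number $\tau_{kl}$ alone. In undirected graphs the minimal deficient sets are disjoint, and the extreme set algorithm of [4] solves the problem in near-linear time. In a digraph they may overlap, and there may be exponentially many.

We prove that computing the optimum of the directed problem costs little more than one flow computation.

**Theorem 1.2.** *A largest packing, and hence the number $\tau_{kl}$, can be computed with high probability in $m^{1+o(1)}\log^{O(1)}U$ time. More precisely, the algorithm solves minimum cost flow problems of total size $m\log^{O(1)}(mU)$ and uses $m\log^{O(1)}(mU)$ additional time.*

**Corollary 1.3.** *The following can be computed with high probability.*

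(a) *In $m^{1+o(1)}\log^{O(1)}U$ time, given $1\le C<n$, the largest $k$ for which there is a $(k,k)$-source of at most $C$ nodes, and likewise for $(k,0)$-sources.*

(b) *In $nm^{1+o(1)}\log^{O(1)}U$ time, a smallest $(k,l)$-source.*

Part (a) is the inverse problem raised at the end of [1]. For $C=1$ its first version gives the directed minimum cut value, and its second gives the largest rooted connectivity over all choices of the root. We do not obtain the source itself in almost-linear time.

Our starting point is the arborescence sampler of [6], with costs added as in Fleischmann, Saranurak, Wang and Zhou [7]. It was designed to make one minimum cut connected in a random tree. We show that, after a suitable decomposition of the digraph, all members of a largest packing together have at most one surplus component in expectation. The greedy algorithm for subtrees then comes within one of the optimum in each part.

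Most of the work goes into recovering the last set, since this bound allows one member to be disconnected in nearly every tree. We combine greedy solutions from several trees and several roots. The tree of [1] is essential to the proofs, but it is never computed.

### 1.1 Further notation and notions

For disjoint $X,Y$, let $d(X,Y)$ be the total capacity of the edges from $X$ to $Y$. Let $\|W\|$ be the sum, over $v\in W$, of one plus the number of edges at $v$. When we work inside a set $W$, the functions $\varrho$ and $\delta$ still refer to the whole digraph.

The notation $\tilde O$ hides powers of $\log(mU)$. A procedure on $W$ is **fast** if it uses $\tilde O(\|W\|)$ time together with minimum cost flow problems of total size $\tilde O(\|W\|)$, whose data are integers bounded by $(mU)^{O(1)}$. Our randomized subroutines err with probability at most $m^{-c}$, for a constant $c$ of our choice. They are called polynomially often, so we may assume that none of them errs.

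A nonempty set $X$ is **in-solid** if all its nonempty proper subsets have larger in-capacity. **Out-solid** sets are defined in the same way with $\delta$. Every nonempty set contains an in-solid set of no larger in-capacity. In particular, minimal in-deficient sets are in-solid.

**Theorem 1.4** ([1], Lemma 3.1 and Theorem 3.2 of the report).

(a) *If an in-solid set and an out-solid set intersect, then one contains the other.*

(b) *There is a tree on $V$, called a basic tree, in which all in-solid and all out-solid sets induce subtrees.*

We also use three standard facts about a family of subtrees of a tree. Its intersection graph is chordal. Pairwise intersecting members have a common node. The largest number of disjoint members equals the least number of nodes meeting all members [8].

Finally, we need a compact representation of paths in a forest, as in [6, Section 4.4]. Heavy paths and segment trees give an acyclic network of linear size whose sinks are the forest edges. For any path of the forest, one can list $O(\log^2m)$ nodes of the network from which exactly the edges of that path are reachable.

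In Sections 2–4 we assume $k\ge1$, and *deficient* and *solid* mean in-deficient and in-solid.

## 2 Subpartitions and random branchings

Put $\operatorname{def}(X)=k-\varrho(X)$. For a family $\mathcal Z$, let $\operatorname{def}(\mathcal Z)$ be the sum of this quantity over its members. Let $\gamma(W)$ be the maximum of $\operatorname{def}(\mathcal Z)$ over all packings in $W$, the empty one included. A packing attaining this maximum is an **optimal subpartition** of $W$. A deficient set $Z$ is a **cell** if $\gamma(Z)=\operatorname{def}(Z)$. Thus $\gamma(Z)\le k$ for every cell.

**Lemma 2.1.** *Let $\mathcal Z$ be an optimal subpartition of $W$.*

(a) *The members of $\mathcal Z$ are cells, and every minimal deficient subset of $W$ is contained in one of them.*

(b) *For every $S\subseteq W$ there is a vector $x:W\to\{0,\dots,k\}$ with $x(W)=\gamma(W)$, $x(W-S)=\gamma(W-S)$, and $x(X)\ge\operatorname{def}(X)$ for all nonempty $X\subseteq W$.*

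**Proof.** (a) A member that is not a cell could be replaced by a better packing inside it.

Suppose that a minimal deficient set $X$ lies in no member, and let $Z_1,\dots,Z_t$ be the members it meets. Each $X\cap Z_i$ is a nonempty proper subset of $X$, so $\operatorname{def}(X\cap Z_i)\le0$. Adding the sets $Z_i$ to $X$ one at a time and using the submodularity of $\varrho$, we get
$$\operatorname{def}(X\cup Z_1\cup\dots\cup Z_t)\ge\operatorname{def}(X)+\sum_i\operatorname{def}(Z_i).$$
This contradicts the optimality of $\mathcal Z$.

(b) This is the usual argument from connectivity augmentation [9]. Choose a minimal nonnegative integer vector on $W-S$ that satisfies the inequalities for subsets of $W-S$. Extend it by the value $k$ on $S$, and lower the values on $S$ as long as all inequalities remain true.

Call $X$ tight if $x(X)=\operatorname{def}(X)$. Every node with $x(v)>0$ lies in a tight set, and the union of two intersecting tight sets is tight. The maximal tight sets are therefore disjoint and cover the support, which gives $x(W)\le\gamma(W)$. The reverse inequality is immediate. The same argument applies to $W-S$. •

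For a forest $F$, we call a set $X$ **connected** if $F[X]$ is connected, directions being ignored. If $F$ is random, the **excess** $\operatorname{ex}(X)$ of a nonempty set $X$ is the expected number of components of $F[X]$, minus one. It bounds the probability that $X$ is disconnected.

**Lemma 2.2.** *Let $S\subseteq W$ and $\eta=(mU)^{-c}$ for a constant $c$. There is a fast procedure that samples a spanning branching $F$ of $D[W]$, and there is a vector $\xi\ge0$ on $W$ depending only on the distribution, with the following properties.*

(i) *For $P\subseteq X\subseteq W$, the expected number of roots of $F[X]$ that lie in $P$ is at most $d(V-X,P)/k+\xi(P)+\eta$. In particular,*
$$0\le\operatorname{ex}(X)\le\xi(X)-\operatorname{def}(X)/k+\eta\qquad(X\neq\emptyset).\tag{1}$$

(ii) *If $\mathcal Z$ is an optimal subpartition of $W$ or of $W-S$, then its members have total excess at most $\eta$. Moreover, $\xi(\bigcup\mathcal Z')\le\operatorname{def}(\mathcal Z')/k+\eta$ for every $\mathcal Z'\subseteq\mathcal Z$.*

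(iii) *If $W$ is a cell, we may also require that $F$ is always an arborescence, and that each node $v$ is its root with probability at least $\xi(v)$.*

**Proof.** The sampling step is that of [6, 7]. We include it because we need capacities and costs together.

Replace $V-W$ by one new node $s$, keeping the edges with head in $W$ at cost zero. For each $v\in W$ add an *artificial* edge $sv$ of capacity $k$. Its cost is 1 if $v\in S$ and 2 otherwise. By Lemma 2.1(b) and Edmonds' theorem [5], there are $k$ spanning $s$-arborescences that together respect the capacities and cost at most $\gamma(W)+\gamma(W-S)$.

Given a spanning $s$-arborescence $T$, consider the following transportation problem. Each $v\in W$ distributes $k$ units among the edges entering it, within their capacities and at their costs. Each edge passes its units on to edges of the path of $T$ joining its ends. Each edge of $T$ must receive $k$ units.

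The edges of any spanning tree can be matched with the edges of $T$ so that each is matched to an edge on its path. Indeed, deleting $j$ edges of $T$ leaves $j+1$ components, and the other tree has at least $j$ edges between them, so Hall's condition holds. The transportation problem therefore has a solution of cost at most $\gamma(W)+\gamma(W-S)$. By the compact representation of paths, it is a flow problem of size $\tilde O(\|W\|)$.

Divide a cheapest solution by $k$ and round it randomly to an integral flow with the same expectation, which takes near-linear time [13]. This selects one edge entering each node of $W$. If $X\subseteq W$ is connected in $T$, then at most $|X|-1$ selected edges lie inside $X$, so a selected edge enters $X$. Otherwise two edges of $T$ enter $X$. Hence $T$ and the selected edges, counted with multiplicity, split into two $s$-arborescences. These can be found in near-linear time [15]. Replace $T$ by one of them, chosen uniformly.

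Start with the arborescence formed by the artificial edges and make $t$ such steps. Put $F=T-s$, and let $\xi(v)$ be the probability that $T$ contains the artificial edge $sv$. In expectation, each step averages the incidence vector of $T$ with a transportation solution divided by $k$. So (i) holds with $\varepsilon=2^{1-t}\|W\|$ in place of $\eta$, and
$$\xi(W)+\xi(W-S)\le(\gamma(W)+\gamma(W-S))/k+\varepsilon .$$

Take optimal subpartitions of $W$ and of $W-S$, and list the numbers $\xi(Z)-\operatorname{def}(Z)/k$ for the members of both. Their sum is at most $\varepsilon$, and by (1) each is at least $-\varepsilon$. Every partial sum is therefore at most $(2|W|+1)\varepsilon$. Together with (1), this gives (ii) with error $\varepsilon'=(3|W|+1)\varepsilon$.

If $W$ is a cell, then $\{W\}$ is an optimal subpartition, so $F$ is an arborescence with probability at least $1-\varepsilon'$. Resample until it is, and define $\xi$ from the conditional distribution. Every expectation above is that of a variable between $0$ and $|W|$, so it changes by at most $|W|\varepsilon'$. The head of an artificial edge of $T$ is now the root of $F$, which gives (iii). Taking $t=O(\log(mU))$ makes all errors at most $\eta$. •

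### 2.1 Computing an optimal subpartition

**Lemma 2.3.** *There is a fast procedure that computes an optimal subpartition of $W$ with solid members. In particular, it finds a solid deficient subset of $W$ whenever $W$ has a deficient subset.*

**Proof.** Sample $F$ with $S=W$. By (ii), with probability at least $1-\eta$ all members of a fixed optimal subpartition are connected.

A family of disjoint connected sets is the family of components of a subforest $(W',F')$ of $F$. Its total deficiency is
$$\sum_{v\in W'}(k-\varrho(v))-k|F'|+\sum\{g(e):\text{the ends of $e$ are joined by a path in }F'\}.$$
Maximizing this is a maximum weight closure problem: choosing $e$ forces the edges of its path in $F$, and choosing an edge of $F$ forces its ends. With the compact representation of paths, one minimum cut computation solves it. Discard the components of deficiency zero.

To find a solid subset of a member $Z$, multiply all capacities by $|Z|+1$ and add a unit edge from a new outside node to each node of $Z$. The in-capacity of $X\subseteq Z$ becomes $(|Z|+1)\varrho(X)+|X|$. By binary search, find the least demand for which the procedure just described returns a nonempty family in $Z$. Any member $X$ of that family minimizes the new in-capacity. It is therefore solid and satisfies $\varrho(X)\le\varrho(Z)$. Replace $Z$ by $X$. •

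## 3 Greedy packings along a tree

Let $T$ be any tree on a set $Z\subseteq V$, and let $u\in Z$. The **run** on $T$ with root $u$ is the following version of the greedy algorithm for subtrees [8, 1].

Root $T$ at $u$, ignoring any directions it had, and process children before parents. Let $W_v$ consist of $v$ and the sets $W_c$ of those children $c$ that are not tops. Declare $v$ a **top** if $W_v$ contains a connected deficient set.

Let $v_1,\dots,v_q$ be the tops. The sets $V_i=W_{v_i}$ are the **pieces**, and $V_0=Z-(V_1\cup\dots\cup V_q)$ is the **remainder**. In each piece choose a connected deficient set $C_i$ by a fixed rule. It contains $v_i$, since otherwise it would lie in $W_c$ for a child $c$ that is not a top. Choose a solid deficient set $A_i\subseteq C_i$ by Lemma 2.3. The output of the run is the packing $\{A_1,\dots,A_q\}$.

**Lemma 3.1.**

(a) *A connected set with no top lies in one of $V_0,\dots,V_q$, and it lies in $V_0$ if it contains $u$. A connected set with exactly one top lies in the union of two of these sets.*

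(b) *Every connected deficient set contains a top.*

(c) *Suppose that all members of a packing of size $p$ are connected, except possibly $X$, and that $q<p$. Then $q=p-1$, the set $X$ contains no top, and every other member contains exactly one.*

**Proof.** The pieces and the remainder, if nonempty, are the components left after deleting the edges from tops to their parents. This gives (a). If a connected set has no top and $v$ is its node nearest to $u$, then the set lies in $W_v$ and so is not deficient. This gives (b), and (c) follows by counting. •

Runs with different roots can be combined.

**Lemma 3.2.** *Let $P$ be a nonempty connected set, and suppose that $j$ disjoint connected deficient sets avoid $P$. Suppose that no component of $T-P$ contains both $r$ and $u$, where $r=u\in P$ is allowed. Then the outputs of the runs with roots $r$ and $u$ together contain $j$ disjoint sets avoiding $P$.*

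**Proof.** For each component $C$ of $T-P$, choose one of the two runs whose root is outside $C$. Only one edge of $T$ leaves $C$. Hence every piece of this run with top in $C$ is contained in $C$. Take the output sets of these pieces. Each of the $j$ given sets lies in some component $C$ and contains a top of the run chosen for $C$. So at least $j$ sets are taken. •

### 3.1 Computing a run

**Lemma 3.3.** *A run is a fast procedure.*

**Proof.** We first test whether a connected set $W$ contains a connected deficient set, using centroids as in [3]. Let $z$ be a centroid of $T[W]$. Add the edges of $T[W]$ to the digraph, directed away from $z$ and with capacity $k$. A set $X$ with $z\in X\subseteq W$ now has in-capacity below $k$ exactly when it is connected and deficient. One flow computation from $V-W$ to $z$ finds such a set if there is one. Otherwise recurse on the components of $T[W]-z$. This test is fast and deterministic.

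To carry out the run, follow a path from the root, always moving to a child with the most descendants. Process the subtrees hanging from this path recursively. For each node of the path, form a group consisting of that node and the remainders of its hanging subtrees. List the groups from the bottom of the path upwards. The next piece is the shortest initial segment of the list whose union passes the test.

To find this segment, test the longest initial segment of size at most $1,2,4,\dots$, measuring size by $\|\cdot\|$, and finish by binary search. This takes $O(\log m)$ tests, each on a set at most twice the size of the piece. Remove the piece and continue. If no segment passes, the same bound holds with the remaining list in place of the piece.

Each node takes part in $O(\log m)$ levels of the recursion, and the sets $C_i$ are disjoint. The lemma follows. •

## 4 Computing a largest packing of in-deficient sets

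**Theorem 4.1.** *For any $W\subseteq V$, there is a fast procedure that computes, with high probability, a largest packing of in-deficient subsets of $W$, with in-solid members.*

We begin with two reductions.

First, replace each edge $uv$ inside $W$ by a new node $z$, an edge $uz$ of capacity $k$, and an edge $zv$ of capacity $g(uv)$. Add the new nodes to $W$. An old deficient set keeps its in-capacity when we add the new nodes of the edges it induces. Conversely, a deficient set containing $z$ contains $u$, so deleting the new nodes from a deficient set leaves a deficient set of the old digraph. The largest size of a packing is thus unchanged. At the end we translate the packing back and apply Lemma 2.3 to its members.

A solid deficient set containing $z$ also contains $v$, since otherwise deleting $z$ would not increase its in-capacity. We may therefore assume:

**Property (∗).** No edge joins two disjoint solid deficient subsets of $W$.

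Second, by Lemmas 2.1(a) and 2.3, it suffices to treat each member of an optimal subpartition separately.

So fix a cell $Z$, and let $p$ be the largest size of a packing in $Z$. Take $\eta\le1/(1000k)$. An **$S$-tree** is a spanning arborescence of $D[Z]$ sampled by Lemma 2.2(iii) for the set $S\subseteq Z$. By (iii) and (1),
$$\xi(Z)\le1,\qquad \operatorname{ex}(X)\le\xi(X)\quad\text{for deficient }X.\tag{2}$$
Fix a largest packing, and let $e$ be the total number of components of its members in an $S$-tree, minus $p$. Then $e$ is a nonnegative integer with expectation at most 1, and hence
$$\Pr[e\ge2]\le\Pr[e=0].\tag{3}$$
In particular, $e\le1$ with probability at least $1/2$.

The algorithm collects solid deficient sets in a **pool**. We say that a family **frees** a node $y$ if it contains $p-1$ disjoint sets avoiding $y$. A family containing $p$ disjoint sets frees every node. Our aim is to free all nodes of some deficient set, possibly using different packings for different nodes. Section 4.3 shows that this is enough.

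### 4.1 Trials

A **trial** with a set $S\subseteq Z$ consists of the following steps. The output of every run is added to the pool.

**(T1)** Sample independent $S$-trees $T$ and $T'$. Let $r$ and $u$ be their respective roots.

**(T2)** Perform the runs on $T$ with roots $r$ and $u$. Let $V_0$ be the remainder of the second run.

**(T3)** If $u\in V_0$, look for a flow of value $k$ from $V-V_0$ to $u$ that uses only edges with head in $V_0$. If there is none, add a solid deficient subset of $V_0$ to the pool. Otherwise choose an edge entering $V_0$ with probability equal to its flow divided by $k$. If its tail $a$ is in $Z$, perform the run on $T$ with root $a$.

**(T4)** Compute an optimal subpartition $\mathcal N$ of $Z-S$. Put its members into a family $\mathcal N'$ in order of decreasing deficiency, until $\operatorname{def}(\mathcal N')\ge0.3k$ or none is left. If every $N\in\mathcal N'$ is connected in both trees, replace $T[N]$ by $T'[N]$ for all these $N$. Perform a run on the resulting tree, with any root.

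A trial is fast. The next lemma covers the case in which one member of the packing may be disconnected in nearly every tree.

**Lemma 4.2.** *Let $X$ belong to a largest packing whose other members have total excess at most $11/12$ in an $S$-tree. Then for each $y\in X$, the sets produced by a trial with $S$ free $y$ with probability at least an absolute positive constant.*

**Proof.** If $\Pr[e=0]\ge1/48$, we are done by Lemma 3.1(b). Assume otherwise. Let $E$ be the event that $X$ has exactly two components in $T$ and all other members are connected. By (3),
$$\Pr[E]\ge\frac1{12}-\frac2{48}=\frac1{24}=:\alpha .$$
Consequently $\xi(X)\ge\operatorname{ex}(X)\ge\alpha$. So $u\in X$ with probability at least $\alpha$, independently of $T$.

For $T\in E$, let $P=P(T)$ be the component of $T[X]$ containing $y$. Let $w(T)$ be the root of $T[P]$, and put $P'=X-P$. Set $\theta=\alpha/8$ and
$$\mu(P)=d(V-X,P)/k+\xi(P).$$
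Call $T\in E$ **bad** if $\mu(P)<\theta$ and there is a node $u_0\in P'$ such that

- $r$ and $u_0$ lie in the same component of $T-P$, and
- the run on $T$ with root $u_0$ has $p-1$ tops, and one of its sets $C_j$ contains $y$.

*Claim. The probability $\beta$ that $T$ is bad is at most $\alpha/2$.*

For each bad $T$, fix $u_0$ and $C_j$ as above, and put $K(T)=C_j\cap X$. By Lemma 3.1, the set $X$ contains no top of this run and $P'$ lies in its remainder. Thus $y\in K(T)\subseteq P$.

The top $v_j$ lies on the path from $u_0$ to $y$, before this path enters $P$. Since $r$ and $u_0$ are in the same component of $T-P$, the path enters $P$ at $w(T)$. The connected set $C_j$ contains $v_j$ and $y$, so $w(T)\in K(T)$.

An edge entering $K(T)$ either enters $C_j$ or has its tail outside $X$. Therefore $\varrho(K(T))<k+d(V-X,P)$, and (1) gives
$$\operatorname{ex}(K(T))\le\mu(P)+\eta\le\theta+\eta .$$

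Now take two independent $S$-trees $T_1,T_2$, and suppose that both are bad. If $K(T_1)$ is connected in $T_2$, then it is a connected subset of $X$ containing $y$, so $w(T_1)\in P(T_2)$. Hence at least one of the following occurs.

- The set $K(T_1)$ is disconnected in $T_2$. For each fixed bad $T_1$, this has probability at most $\theta+\eta$.
- Some root of $T_1[X]$ lies in $P(T_2)$. For each fixed bad $T_2$, this has probability at most $\theta+\eta$, by Lemma 2.2(i).

It follows that $\beta^2\le2\beta(\theta+\eta)$. Since $\eta\le\theta$, the claim follows.

So with probability at least $\alpha/2$, the tree $T$ is in $E$ and is not bad. Fix such a tree. By Lemma 3.2, any run on $T$ with root in $P$ frees $y$. We distinguish three cases.

*Case 1: $\mu(P)<\theta$.* Suppose that $u\in X$. If no component of $T-P$ contains both $r$ and $u$, then Lemma 3.2 applies. Otherwise $u\in P'$. As $T$ is not bad, the run with root $u$ then outputs either $p$ sets, or $p-1$ sets avoiding $y$. So $y$ is freed with probability at least $\alpha$.

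*Case 2: $\xi(P)\ge\theta/2$.* Then $u\in P$ with probability at least $\theta/2$.

*Case 3: $d(V-X,P)\ge\theta k/2$.* Suppose that $u\in X$ and that the run with root $u$ does not free $y$. Then $u\in P'$, the run has $p-1$ tops, and $y\notin V_0$. By Lemma 3.1, $P'\subseteq V_0$ and $P\cap V_0=\emptyset$.

If the flow in (T3) does not exist, the added set completes a packing of size $p$. If it exists, at least $k$ units of it enter $P'$. On the other hand,
$$d(V-X,P')=\varrho(X)-d(V-X,P)<k-\theta k/2 .$$
So at least $\theta k/2$ units use edges from $P$ to $P'$. These edges enter $V_0$, and hence $a\in P$ with probability at least $\theta/2$.

Altogether, $y$ is freed with probability at least $\alpha^2\theta/4$. •

Step (T4) covers the case in which the excess is divided between separate parts of $Z-S$.

**Lemma 4.3.** *Suppose that $S$ meets at most two members of some largest packing, and that every nonempty subset of $Z-S$ has in-capacity at least $0.3k$. Then either the hypothesis of Lemma 4.2 holds for some $X$, or a trial with $S$ produces $p$ disjoint sets with probability at least $1/64$.*

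**Proof.** Shrink the members of the packing to minimal deficient sets. If some member has $\xi(X)\ge1/12$, then by (2) the others have total excess at most $11/12$. So assume that $\xi(X)<1/12$ for all members.

We have $\operatorname{def}(\mathcal N)\le\gamma(Z)\le k$, and every member of $\mathcal N$ has deficiency at most $0.7k$. Hence both $\mathcal N'$ and $\mathcal N-\mathcal N'$ have total deficiency at most $0.7k$. By Lemma 2.1(a), each member of the packing that avoids $S$ lies in a member of $\mathcal N$.

Consider the event that the following sets are connected in $T'$: all members of $\mathcal N$, the members of the packing that meet $S$, and the members of the packing inside $\bigcup\mathcal N'$. By Lemma 2.2(ii) and (2), its probability is at least
$$1-\eta-\tfrac2{12}-(0.7+\eta)>\tfrac18 .$$
The same holds, independently, for $T$ with $\mathcal N-\mathcal N'$ in place of $\mathcal N'$.

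Suppose that both events occur. The members avoiding $S$ are clearly connected in the tree built in (T4). If a member $X$ meets $S$, then $X\cap N$ is connected in $T'$ or empty for every $N\in\mathcal N'$. So every deleted edge of $T[X]$ is replaced by a path inside $X$, and $X$ remains connected. The run now returns $p$ sets by Lemma 3.1(b). •

### 4.2 Choosing the set $S$

A **round** consists of the following steps.

**(R1)** Sample a $Z$-tree and perform a run on it, with any root. Add its output $\mathcal A=\{A_1,\dots,A_q\}$ to the pool. Let $V_1,\dots,V_q$ be its pieces.

**(R2)** Perform $\Theta(\log m)$ trials with $S_1=Z-\bigcup\mathcal A$.

**(R3)** Sample an $S_1$-tree. If its root lies in a piece $V_j$ of (R1), perform $\Theta(\log m)$ trials with $S_2=A_j$.

**Lemma 4.4.** *With probability at least $1/30$, the sets produced by a round free all nodes of some deficient subset of $Z$.*

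**Proof.** Fix a largest packing $\mathcal X$ with solid members. With probability at least $1/2$, it has $e\le1$ in the tree of (R1). Assume this. If $q=p$ we are done, so let $q=p-1$. By Lemma 3.1, each member of $\mathcal X$ is covered by two of $V_0,\dots,V_q$. It therefore meets at most two members of $\mathcal A$, and if it meets two, it lies in the union of their pieces.

Choose an inclusionwise minimal $\mathcal Y\subseteq\mathcal X$ that meets fewer than $|\mathcal Y|$ members of $\mathcal A$. By minimality, it meets exactly $|\mathcal Y|-1$ of them, and each of these meets at least two members of $\mathcal Y$.

The intersection graph of these $2|\mathcal Y|-1$ sets is bipartite, and it is chordal by Theorem 1.4(b). So it is a forest. It has at least $2|\mathcal Y|-2$ edges, so it is a tree in which the members of $\mathcal A$ have degree exactly two. As the members of $\mathcal Y$ have degree at most two, it is a path
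$$Y_0,\;B_1,\;Y_1,\;\dots,\;B_h,\;Y_h\qquad(Y_i\in\mathcal Y,\ B_i\in\mathcal A,\ h\ge0).$$
Put $\mathcal A'=\mathcal A-\{B_1,\dots,B_h\}$. Then $\mathcal X'=\mathcal Y\cup\mathcal A'$ is a largest packing.

No $A_i\in\mathcal A'$ contains two disjoint deficient sets, and $A_i$ is solid, so $\gamma(A_i)=\operatorname{def}(A_i)$. By Property (∗), every $Q\subseteq\bigcup\mathcal A$ satisfies $\varrho(Q)=\sum_i\varrho(Q\cap A_i)$. Hence $\gamma(\bigcup\mathcal A)=\sum_i\gamma(A_i)$, and $\mathcal A'$ extends to an optimal subpartition of $Z-S_1$. By Lemma 2.2(ii), the members of $\mathcal A'$ have total excess at most $\eta$ in an $S_1$-tree.

If $\mathcal X'$ and $S_1$ satisfy the hypothesis of Lemma 4.2 for some $X$, then (R2) frees all nodes of $X$ with high probability. Assume that they do not, and let $\xi$ refer to $S_1$-trees. By (2),
$$\xi(Y_i)<\tfrac1{12}\quad\text{for all }i,\qquad \sum_i\xi(Y_i)>\tfrac{11}{12}-\eta .$$

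Call $Y_i$ *central* if both $\xi(Y_0\cup\dots\cup Y_{i-1})$ and $\xi(Y_{i+1}\cup\dots\cup Y_h)$ are at least $1/3$. The other members of $\mathcal Y$ have total $\xi$-value less than $2(\frac13+\frac1{12})$. So with probability at least $\frac1{12}-\eta>\frac1{13}$, the root sampled in (R3) lies in a central $Y_i$. Since $Y_i$ lies in the pieces of $B_i$ and $B_{i+1}$, we then have $S_2=B_t$ with $t\in\{i,i+1\}$.

We check that $B_t$ satisfies the hypotheses of Lemma 4.3. It meets only two members of $\mathcal X'$. Let $L$ be the union of the sets before $B_t$ on the path, and $R$ the union of those after it. These are disjoint subtrees of the basic tree, both meet $B_t$, and $\xi(L),\xi(R)\ge1/3$.

A solid set $N\subseteq Z-B_t$ cannot meet both $L$ and $R$, because $L,B_t,R,N$ would form a chordless circuit in the intersection graph. So $\xi(N)\le2/3$, and (1) gives $\varrho(N)\ge(1/3-\eta)k\ge0.3k$. Every nonempty subset of $Z-B_t$ contains a solid set of no larger in-capacity, so the same bound holds for it.

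By Lemmas 4.3 and 4.2, the trials in (R3) now succeed with high probability. The round therefore succeeds with probability at least $\frac12\cdot\frac1{13}$ minus a negligible error. •

### 4.3 Finding the last set

For the pool $\mathcal P$, let $\nu(\mathcal P)$ be the largest number of disjoint members. Let $I$ be the set of nodes covered by *every* packing of that size in $\mathcal P$.

**Algorithm for computing a largest packing in a cell**

INPUT: A cell $Z$ satisfying Property (∗).
OUTPUT: A largest packing in $Z$.

**(C1)** Starting with an empty pool $\mathcal P$, perform $\Theta(\log m)$ rounds.

**(C2)** Compute $I$. If $Z-I$ contains a deficient set, add a solid one to $\mathcal P$.

**(C3)** Output a largest packing in $\mathcal P$.

**Proof of Theorem 4.1.** By Lemma 4.4, with high probability the pool obtained in (C1) frees all nodes of a deficient set $X$. If $\nu(\mathcal P)=p$, the output is correct. Otherwise $\nu(\mathcal P)=p-1$ and $X\cap I=\emptyset$, so (C2) adds a solid deficient set $X'\subseteq Z-I$.

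Suppose that the enlarged pool still has no $p$ disjoint members. Its members are subtrees of the basic tree, so some set $R$ of $p-1$ nodes meets them all. Take $y\in R\cap X'$. Since $y\notin I$, the pool has $p-1$ disjoint members avoiding $y$. These cannot all be met by the $p-2$ nodes of $R-y$. This contradiction proves correctness.

It remains to implement (C2) and (C3). Each node lies in at most $J=O(\log^2m)$ members of the pool. The intersection graph of the pool therefore has $O(J^2|Z|)$ nodes and edges. It is chordal, and its cliques have at most $J$ members. A clique tree and a largest stable set can be computed in time linear in its size [10, 14].

A stable set has at most one member in each clique. For each maximal clique and each of these at most $J+1$ choices, dynamic programming up and down the clique tree gives the largest size of a stable set making that choice.

The members containing a given node $y$ form a clique. A maximal clique containing them is found from the first of them in a perfect elimination order. Now $y\notin I$ exactly when some choice in this clique avoids $y$ and attains $\nu(\mathcal P)$. All this takes $\tilde O(|Z|)$ time. •

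## 5 Combining the two directions

From now on *deficient* has its original meaning. Let $\nu(W)$ be the largest size of a packing in $W$. If $k=0$ or $l=0$, Theorem 4.1 applies to $D$ or to its reverse, so assume $k,l\ge1$.

It does not suffice to solve the two directions independently, since one output set may contain disjoint deficient sets of opposite kinds. We use a recursion of logarithmic depth.

**Algorithm for computing a largest packing in a nonempty set $W$**

**(M1)** Choose $v\in W$ uniformly. By Theorem 4.1, compute a largest packing $\mathcal B$ of out-deficient subsets of $W-v$, with out-solid members.

**(M2)** For each $Y\in\mathcal B$, compute an optimal subpartition of $Y$ into in-solid in-deficient sets. Call all sets so obtained **blocks**. If some block has more than $\frac34|W|$ nodes, return to (M1).

**(M3)** Solve the problem recursively in each block.

**(M4)** Let $W'$ be $W$ minus the blocks, and let $W''=W-\bigcup\mathcal B$. For each $Q\in\{W'',W''-v\}$, compute a largest packing $\mathcal A$ of in-deficient subsets of $Q$, with in-solid members. Add to it a largest packing of out-deficient subsets of $W'-\bigcup\mathcal A$. Output the larger of the two results, together with the packings from (M3).

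**Lemma 5.1.** *The output is a largest packing in $W$.*

**Proof.** Let $C\subseteq W$ be a minimal deficient set. If $C$ is in-deficient, then it is in-solid. By Theorem 1.4(a) and minimality, it is then contained in every out-solid deficient set that it meets. The symmetric statement holds if $C$ is out-deficient.

Thus an out-deficient $C$ that meets a block lies in that block. An in-deficient $C$ that meets some $Y\in\mathcal B$ lies in $Y$, and hence in a block by Lemma 2.1(a). It follows that $\nu(W)$ is the sum of $\nu(W')$ and the values of $\nu$ on the blocks.

Take a largest packing of minimal deficient sets in $W'$. Divide it into its in-deficient members $\mathcal C_1$ and the rest $\mathcal C_2$. By the above, the members of $\mathcal C_1$ lie in $W''$. Choose $Q=W''-v$ if $v\in\bigcup\mathcal C_2$, and $Q=W''$ otherwise. In both cases $|\mathcal A|\ge|\mathcal C_1|$.

If some $C\in\mathcal C_2$ met a member of $\mathcal A$, it would be contained in that member. By the choice of $Q$ we would have $C\subseteq W''-v$, contradicting the maximality of $\mathcal B$. So at least $|\mathcal C_2|$ out-deficient sets are added to $\mathcal A$. •

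**Lemma 5.2.** *Step (M2) returns to (M1) with probability at most $1/2$.*

**Proof.** Fix the random bits used by the subroutines for each choice of $v$. Let $G$ be the set of nodes $v$ that lead to a block $X_v$ with $|X_v|>\frac34|W|$. Let $Y_v\supseteq X_v$ be the corresponding member of $\mathcal B$, so that $v\notin Y_v$.

For distinct $v,w\in G$, we cannot have both $w\in X_v$ and $v\in X_w$. Indeed, the in-solid set $X_w$ meets the out-solid set $Y_v$ because of their sizes. If $v\in X_w$, then Theorem 1.4(a) gives $Y_v\subseteq X_w$, and hence $w\notin X_v$. Therefore
$$|G|\left(|G|-\tfrac14|W|\right)\le\sum_{v\in G}|X_v\cap G|\le\tfrac12|G|^2 ,$$
which gives $|G|\le|W|/2$. •

## 6 Running time and conclusions

**Proof of Theorem 1.2.** Apply the algorithm of Section 5 to $V$. The recursion has depth $O(\log n)$, and the sets at any one depth are disjoint. By Lemma 5.2, with high probability every call repeats (M1) only $O(\log m)$ times. All other steps are fast by Lemma 2.3 and Theorem 4.1. So the whole algorithm is fast.

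A minimum cost flow problem of size $s$, with integer data bounded by $M$, can be solved deterministically in $s^{1+o(1)}\log^{O(1)}M$ time [2]. Summing over all flow problems gives the stated bound. •

**Proof of Corollary 1.3.** For (a), use binary search on $k\le mU+1$, since $\tau_{kk}$ and $\tau_{k0}$ are nondecreasing in $k$.

For (b), note that by Theorem 1.4(b), the least number of nodes that must be added to a set $R$ to obtain a source is $\nu(V-R)$. Start with $R=\emptyset$, examine each node $v$ once, and add it to $R$ if $\nu(V-R-v)<\nu(V-R)$. The set $R$ always extends to a smallest source. Any node of a smallest source containing the final $R$ would have been accepted when it was examined. So the final $R$ is a smallest source. This takes $n+1$ calls of the algorithm of Section 5. •

### 6.1 Conclusion

The optimum value of capacitated source location in digraphs, and a packing that certifies it as a lower bound, can be computed in almost-linear time. The packing also partly locates the sources: every smallest source has exactly one node in each of its members and no other nodes.

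It remains open whether these nodes can be chosen in almost-linear time, even when $l=0$ and one source suffices. Unlike the algorithm of [1], ours is randomized and only weakly polynomial, and it would be interesting to remove either restriction.
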